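# Separate Locally, Penalize Globally: What a Constant Number of Server Corrections Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

*Learn Locally, Correct Globally* (LLCG) trains a graph neural network on a partitioned graph. In round $r$, each machine takes $K\rho^r$ steps that ignore the cut-edges, and the server then takes $S$ steps of size $\gamma$ on the full graph. The existing guarantee needs $S$ proportional to $K\rho^r$, yet the method is run with $S=1$. We determine what it learns when $S$ is constant. For linear GNNs with cross-entropy loss and separable local data, LLCG converges in direction to a soft-margin support vector machine. The partitioned graph supplies hard constraints, and the full graph supplies a perceptron penalty of weight $C=\gamma S/\log\rho$. This holds for all learning rates and mini-batch sizes, with neighbor sampling. If the data are jointly separable but the partition is misleading, the long-run error is $\Theta(1/C)$, so error $\epsilon$ takes $\Theta(\epsilon^{-1}\log T)$ corrections among $T$ steps. The full-graph loss diverges below an explicit threshold $C_*$. In the binary case with one full-batch correction, exact classification sets in at $2C_*$. The finite-time bounds extend to ReLU GraphSAGE networks of width polylogarithmic in $T$.

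## 1 Introduction

Graphs that do not fit on one machine are commonly partitioned for GNN training. Dropping the cut-edges saves communication, but it changes the objective. Ramezani et al. (2022) bound the resulting *residual error* and propose LLCG to remove it. LLCG combines geometrically growing local epochs with a few server steps on the full graph.

Their theory and their experiments concern different regimes. The convergence theorem asks for a number of corrections proportional to the length of a local epoch. The experiments find that one or two corrections suffice. In that case only $O(\log T)$ of the $T$ updates see the true objective. This leads to our question:

> *Can a vanishing fraction of full-graph steps change the model that LLCG converges to? If so, which model is it, and is the residual error removed?*

Counting steps suggests that the server is eventually ignored. We show that this is false for cross-entropy on separable data. An epoch of $K\rho^r$ local steps raises the local margins by only about $\log\rho$, and a constant number of server steps can match that displacement. The geometric schedule, introduced to save communication, therefore puts the two phases on the same scale. Their balance is set by

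$$C=\frac{\gamma S}{\log\rho}.$$

We identify the limit as the solution of an explicit convex program (Theorem 1). We then bound the residual error from above and below (Theorem 2) and locate two phase transitions in $C$ (Theorem 3). Finally, we extend the bounds to wide ReLU networks and give a conditional result for deep homogeneous networks.

**Related works.** The closest results fall into two groups.

(1) *Training without cut-edges.* Besides LLCG, Zhu et al. (2023) use random partitions to reduce the discrepancy between machines, and Xu et al. (2026) address the coverage bias of training on isolated partitions. These works study gradient discrepancies rather than the limiting classifier.

(2) *Implicit bias.* On separable data, gradient descent converges in direction to the hard-margin classifier (Soudry et al., 2018; Ji & Telgarsky, 2019). The same limit is known for fixed importance weights (Xu et al., 2021), for local gradient descent with averaging (Zhu et al., 2024), and for cycling through tasks with a fixed budget of steps (Jung et al., 2025). Evron et al. (2023) train each task to convergence and obtain sequential projections. In our setting one budget grows geometrically while the other stays constant. The limit then depends on the learning rate, and the loss can diverge on jointly separable data. To our knowledge this regime has not been characterized.

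We borrow several proof ideas. Comparing iterates with a logarithmically scaled separator follows Ji & Telgarsky (2019), and shifting the comparator to absorb a large step size follows Wu et al. (2024). The passage to polylogarithmic width follows Ji & Telgarsky (2020). Appendix C adapts the asymptotic regularity argument of Baillon, Bruck & Reich (1978).

## 2 Background and problem formulation

**Views and losses.** There are $N$ training nodes and $Y$ classes. A *view* $\omega$ is a training node together with the neighborhood used in its forward pass.

- The server uses the $N$ *global views* $i=1,\dots,N$, which have full neighborhoods.
- Machine $p\in\{1,\dots,P\}$ uses finitely many *local views*, obtained by deleting cut-edges and possibly sampling neighbors. It draws $\omega$ with a fixed probability $\pi_\omega>0$.

An index $j$ is a view paired with a wrong class, and we write $j\in\omega$. The index sets of machine $p$, of all machines, and of the server are $J_p$, $J_{\rm loc}$ and $J_{\rm glob}$. The margin $f_j(\theta)$ is the correct logit minus the logit of the wrong class. The loss of a view and the probability given to a wrong class are

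$$\phi_\omega=\log\Big(1+\sum_{j\in\omega}e^{-f_j}\Big),\qquad q_j=e^{-f_j-\phi_\omega}.$$

The full-graph loss and the full-graph *soft error* are

$$\mathcal L=\frac1N\sum_{i=1}^N\phi_i,\qquad \mathcal E=\frac1N\sum_{j\in J_{\rm glob}}q_j .$$

The fraction of misclassified training nodes is at most $2\mathcal E$.

**LLCG.** An SGD step of size $\eta$ is

$$\theta\leftarrow\theta+\eta\sum_j\hat q_j\nabla f_j(\theta),\tag{1}$$

where $\hat q_j$ is $q_j(\theta)$ times the fraction of the mini-batch occupied by the view of $j$. Thus $\sum_j\hat q_j\le1$. Mini-batches are independent and may have any size. Each member has marginal law $(\pi_\omega)$ on a local machine and is uniform on the server.

Fix $K\ge1$, $\rho>1$, $\eta,\gamma>0$ and an integer $S\ge1$. Round $r=1,2,\dots$ of Algorithm 2 of Ramezani et al. (2022) is as follows.

1. Each machine starts from $\theta_{r-1}$ and takes $K_r=\lceil K\rho^r\rceil$ steps of size $\eta$.
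2. The server averages the $P$ models to get $\theta_{r,0}$.
3. The server takes $S$ steps of size $\gamma$, producing $\theta_{r,1},\dots,\theta_{r,S}=\theta_r$.

Put $\lambda=\log\rho$. After $R$ rounds, the number $T$ of sequential steps satisfies $\log T=\lambda R+O(1)$.

**Limitations of the existing analysis.** The existing proof charges the worst-case gradient discrepancy $\kappa^2$ to every local step and repays it with server steps. It therefore cannot cover constant $S$. Our analysis charges each local step only for its soft error.

## 3 Proposed characterization: Separate Locally, Penalize Globally

This section motivates the limit for a linear model $f_j(\theta)=\langle a_j,\theta\rangle$. Suppose informally that $\theta_r\approx\lambda r\,w$.

### 3.1 Local training imposes constraints

The gradient weight that a local index collects in round $r$ is of order $\rho^r\rho^{-r\langle a_j,w\rangle}$. For this to stay bounded, $w$ must lie in

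$$\mathcal K=\{w:\ \langle a_j,w\rangle\ge1\ \text{ for all } j\in J_{\rm loc}\}.$$

### 3.2 Server correction adds a penalty

The server has total weight at most $\gamma S$ per round, so it can only penalize violations. At large scale, cross-entropy becomes the perceptron loss

$$H(w)=\frac1N\sum_iH_i(w),\qquad H_i(w)=\max_{j\in i}\big(-\langle a_j,w\rangle\big)_+ .$$

This suggests the soft-margin program

$$w_C=\operatorname*{arg\,min}_{w\in\mathcal K}\ \tfrac12\|w\|^2+C\,H(w),\qquad C=\gamma S/\lambda .\tag{2}$$

In particular, $w_0$ is the maximum-margin classifier of the partitioned graph.

## 4 Theoretical analysis

### 4.1 Notations and assumptions

We place the origin at the initialization, so $\theta_0=0$.

**Assumption 1.** There are $D\in[1,\infty]$ and vectors $a_j$ with $\|a_j\|\le1$ such that, for all $j$ and all $\|\theta\|\le D$,

$$\|\nabla f_j(\theta)\|\le1,\qquad|f_j(\theta)-\langle a_j,\theta\rangle|\le1,\qquad\|\nabla f_j(\theta)-a_j\|\le1/D .$$

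**Assumption 2.** The set $\mathcal K$ is nonempty and $\|w_0\|\le B$.

Linear models satisfy Assumption 1 with $D=\infty$ once the features are scaled. Examples are a linear classifier on propagated features and a trained head on a frozen GNN. Assumption 2 places no condition on the global views.

The letter $c$ denotes positive constants that depend only on $\eta,\gamma,K,\rho,S,P,Y,B$. They do not otherwise depend on the graph or the dimension. We write

$$\pi=\min_\omega\pi_\omega,\qquad \ell=\log(e/\pi),\qquad \mathrm{Avg}_R[\psi]=\frac1{SR}\sum_{r=1}^R\sum_{s=0}^{S-1}\mathbb E\,\psi(\theta_{r,s}).$$

### 4.2 The limit of LLCG

**Theorem 1.** Under Assumptions 1 and 2, there is $c\ge 1$ such that for all $1\le R\le D/c$,

$$\mathbb E\Big\|\frac{\theta_R}{\lambda R}-w_C\Big\|^2\le\frac{c\,\ell}{R}.$$

If $D=\infty$, then $\theta_R/\log T\to w_C$ almost surely.

The limit does not depend on the local learning rate, the base epoch size or the mini-batch sizes. The parameters $\gamma$, $S$ and $\rho$ enter only through $C$. The proof is in Appendix A.

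### 4.3 The residual error

Let $\mathrm{Hinge}(v)=\frac1N\sum_i\max_{j\in i}(1-\langle a_j,v\rangle)_+$ and $\varepsilon_R=\ell\log(2R)/\sqrt R$.

**Theorem 2.** In the setting of Theorem 1, for every $v\in\mathcal K$,

$$\frac{\|w_C-w_0\|}{C}-c\,\varepsilon_R\ \le\ \mathrm{Avg}_R\big[\|\nabla\mathcal L\|\big]\ \le\ \mathrm{Avg}_R[\mathcal E]\ \le\ \mathrm{Hinge}(v)+\frac{\|v\|^2-\|w_0\|^2}{2C}+c(1+\|v\|)\varepsilon_R .$$

The upper bound does not involve $\kappa^2$. Its place is taken by $\|v\|^2-\|w_0\|^2$, the extra squared norm needed to fit the full graph in addition to the partitioned one. The lower bound shows that a residual gradient remains whenever the corrections change the limit at all. The proof is in Appendix B.

### 4.4 Two phase transitions

Call the data *jointly separable* if some $v_\star$ has $\langle a_j,v_\star\rangle\ge1$ for all local and global $j$. In that case, let $w_\infty$ be the shortest vector in $\mathcal K$ with $\langle a_j,w\rangle\ge0$ for all $j\in J_{\rm glob}$. A *multiplier* is a vector $\nu\ge0$ such that, for some $\alpha\ge0$,

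$$w_\infty=\sum_{j\in J_{\rm loc}}\alpha_ja_j+\frac1N\sum_{j\in J_{\rm glob}}\nu_ja_j,$$

with $\alpha$ and $\nu$ supported on the constraints that are tight at $w_\infty$. Multipliers form a nonempty polyhedron. The multiplier is unique if, for example, the tight vectors are linearly independent. Define

$$C_*=\min_{\nu}\ \max_i\sum_{j\in i}\nu_j .$$

**Theorem 3.** Let the model be linear with $\|a_j\|\le1$, and let the data be jointly separable. Suppose $H(w_0)>0$, that is, the local maximum-margin classifier errs on the full graph. Then $C_*>0$, and $w_C=w_\infty$ if and only if $C\ge C_*$. Moreover:

**(a)** If $C<C_*$, then $\mathcal L(\theta_R)/\log T\to H(w_C)>0$ almost surely.

**(b)** If $C>C_*$, then $\mathrm{Avg}_R[\mathcal L]\le\log Y+c\,\ell/(1-C_*/C)$ for all $R$.

**(c)** Suppose that $C\ge C_*$, that the server uses full batches with $\gamma\le1$, and that $\nu$ is unique. Then almost surely

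$$\frac1S\sum_{s=0}^{S-1}q_j(\theta_{r,s})\longrightarrow\frac{\nu_j}{C}\qquad\text{for every }j\in J_{\rm glob}.$$

If also $Y=2$ and $S=1$, the averaged model $\theta_{r,0}$ eventually classifies every training node correctly when $C>2C_*$. When $C<2C_*$, it misclassifies some fixed node in all late rounds.

Part (c) says that the predicted probabilities converge to the dual variables divided by $C$. A node whose global view also occurs as a local view has $\nu_j=0$, so the error sits on nodes affected by the cut or by sampling. The local machines may be stochastic in all three parts. The proof is in Appendix C.

Theorems 2 and 3 together answer our question. In the setting of Theorem 3 with $C\ge C_*$, the long-run soft error lies between

$$\frac{\|w_\infty-w_0\|}{C}\qquad\text{and}\qquad\frac{\|v_\star\|^2-\|w_0\|^2}{2C}.$$

No constant $S$ removes it. However, $C\sim\gamma SR/\log T$. So a small long-run error $\epsilon$ costs LLCG $\Theta(\log T/(\gamma\epsilon))$ corrections in total, with constants depending on the data.

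### 4.5 Nonlinear GNNs

**Wide ReLU networks.** Let the node features satisfy $\|x_i\|\le1$. A view of node $i$ gives the GraphSAGE input $s=(x_i,\bar x,1)/\sqrt3$, where $\bar x$ is the mean feature of its neighbors in the view (zero if there are none). For even $m$, the logit of class $y$ is

$$\frac1{\sqrt{2m}}\sum_{k=1}^m(-1)^k\,\mathrm{ReLU}\langle W_{y,k},s\rangle .$$

We train $W$ from a paired initialization $W_{y,2k-1}=W_{y,2k}$, with independent standard Gaussian pairs.

**Corollary 4.** Fix a partitioned graph in which training nodes with different labels have different features. There is $B$, independent of $m$, such that the following holds with probability tending to one over the initialization as $m\to\infty$. Theorems 1 and 2 apply with $a_j=\nabla f_j(0)$ for all $R\le m^{1/8}/c$. In particular,

$$\mathrm{Avg}_R[\mathcal E]\le\frac{B^2\log\rho}{2\gamma S}+c\,\varepsilon_R .$$

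Thus width $O(\log^8T)$ suffices, and separability need not be assumed.

**Homogeneous networks.** The next statement concerns training all layers. It is conditional: like Gunasekar et al. (2018), we assume that the normalized iterates converge. Here we drop Assumptions 1 and 2 and allow any $\theta_0$.

**Proposition 5.** Let every $f_j$ be locally Lipschitz and positively homogeneous of degree $L>1$. Run LLCG with full batches and Clarke subgradients. Suppose that the iterates of round $r$, divided by $(\lambda r)^{1/L}$, converge uniformly to some $w$ as $r\to\infty$. Suppose also that some $v$ has $\langle g,v\rangle\ge1$ for all $j$ and all $g\in\partial f_j(w)$. Then $w$ is a KKT point of

$$\min\tfrac12\|w\|^2\quad\text{subject to}\quad f_j\ge1\ \ (j\in J_{\rm loc}),\qquad f_j\ge0\ \ (j\in J_{\rm glob}).$$

The mean of $\mathcal E(\theta_{r,s})$ over $r\le R$ and $s<S$, with weights $r^{1-1/L}$, is $O(R^{-2+2/L})$. This order is exact unless $w$ is also a KKT point of the program without the global constraints.

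Under these hypotheses, depth acts like $C=\infty$. Both results are proved in Appendix D.

## 5 A worked example

Take $P=N=2$ and a one-layer binary GCN with mean aggregation. For $p=1,2$, let $e_p,e_p'$ be unit vectors at angle $120^\circ$, with the two pairs lying in orthogonal planes. Training node $p$ has label $y_p\in\{\pm1\}$ and two neighbors. One is on its own machine and has feature $y_pe_p$. The other is across the cut and has feature $y_p(2e'_p-e_p)$.

The local and global vectors of node $p$ are then $e_p$ and $e'_p$. The classifier $w_0=e_1+e_2$ is wrong on both nodes of the full graph. Solving for the tight constraints gives

$$w_\infty=\sum_p\big(\tfrac43e_p+\tfrac23e'_p\big),\qquad\nu_1=\nu_2=C_*=\tfrac43 .$$

Use the values $\rho=1.1$ and $S=1$ of Ramezani et al. (2022), and put $\gamma_*=\frac43\log1.1\approx0.127$. For every $\eta$ and $K$, Theorem 3 gives the following long-run behavior of the averaged model.

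| Server step size | Full-graph loss | Soft error | Training accuracy |
|---|---|---|---|
| $\gamma<\gamma_*$ | grows like $\log T$ | $1$ | $0\%$ |
| $\gamma_*<\gamma<2\gamma_*$ | $-\log(1-\gamma_*/\gamma)$ | $\gamma_*/\gamma$ | $0\%$ |
| $2\gamma_*<\gamma\le1$ | $-\log(1-\gamma_*/\gamma)$ | $\gamma_*/\gamma$ | $100\%$ |

## 6 Concluding remarks

With geometric local epochs, a constant number of corrections per round changes the classifier that LLCG learns. The corrections act as a penalty of weight $\gamma S/\log\rho$. They can repair every training prediction, although a residual gradient remains.

Our results concern the training objective and the SGD algorithm as stated. They do not cover Adam or batch normalization, which the original experiments use. Removing the convergence hypothesis from Proposition 5 and treating non-separable local data remain open.

## References

- J.-B. Baillon, R. Bruck, S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.*, 1978.
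- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, D. Soudry. Continual learning in linear classification on separable data. *ICML*, 2023.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.
- Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- H. Jung, H. Cho, C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*, 2025.
- M. Ramezani, W. Cong, M. Mahdavi, M. Kandemir, A. Sivasubramaniam. Learn locally, correct globally: A distributed algorithm for training graph neural networks. *ICLR*, 2022.
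- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss. *COLT*, 2024.
- C. Xu, C. Siebenbrunner, L. Bindschaedler. Grappa: Gradient-only communication for scalable graph neural network training. arXiv:2602.01872, 2026.
- D. Xu, Y. Ye, C. Ruan. Understanding the role of importance weighting for deep learning. *ICLR*, 2021.
- H. Zhu, H. Vardhan, A. Mazumdar. Distributed gradient descent with many local steps in overparameterized models. Preprint, 2024.
- J. Zhu, A. Reganti, E. Huang, C. Dickens, N. Rao, K. Subbian, D. Koutra. Simplifying distributed neural network training on massive graphs. arXiv:2305.09887, 2023.

## Appendix A: Proof of Theorem 1

### A.1 Useful lemmas

Write $w=w_C$. Since $\mathcal K$ is a polyhedron, optimality in (2) is equivalent to the existence of $\alpha,\beta\ge0$ with

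$$w=\sum_{j\in J_{\rm loc}}\alpha_ja_j+Cb,\qquad b=\frac1N\sum_{j\in J_{\rm glob}}\beta_ja_j,\tag{3}$$

$$\alpha_j(\langle a_j,w\rangle-1)=0,\qquad\sum_{j\in i}\beta_j\le1,\qquad-\sum_{j\in i}\beta_j\langle a_j,w\rangle=H_i(w).\tag{4}$$

Fix any such pair. Then $\|b\|\le1$ and $H(w)=-\langle b,w\rangle$. Adding $\langle w-Cb,w_0-w\rangle\ge0$ to $\langle w_0,w-w_0\rangle\ge0$ gives $\|w-w_0\|\le C$. Hence $\|w\|\le c$ and

$$A:=\sum_j\alpha_j=\langle w-Cb,w\rangle\le c.$$

We compare round $r$ with the point $u_r=t_rw$, where

$$t_r=\lambda r+\tau,\qquad\tau=M+2+\eta/2+\log(4KY),\qquad M=\gamma S+2\lambda AP+1 .$$

For $j\in J_p$, let $\mu_j^r$ be the sum of $\eta\hat q_j$ over the steps of machine $p$ in round $r$. Put $Z_{r,p}=\sum_{j\in J_p}\mu^r_j$ and $Z_r=\frac1P\sum_pZ_{r,p}$. Let $\mathbb E_r$ denote expectation given the first $r-1$ rounds.

The first lemma shows that a local epoch of any length adds at most a constant to the squared distance.

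**Lemma 1.** Let $\theta$ be the iterate of machine $p$ after some initial steps of round $r$, and let $\mu_j$ be the sum of $\eta\hat q_j$ over those steps. If $u_r$ and the preceding iterates have norm at most $D$, then

$$\|\theta-u_r\|^2\le\|\theta_{r-1}-u_r\|^2-2\sum_{j\in J_p}\mu_j\big[M+t_r(\langle a_j,w\rangle-1)\big]+\eta .$$

**Lemma 2.** There is a constant $c_1\ge1$ such that, for $r\le D/c_1$, the point $u_r$ and all iterates $\theta$ of round $r$ have norm at most $c_1r$, and

$$\|\theta-u_r\|\le\|\theta_{r-1}-u_{r-1}\|+c .$$

From now on $r\le R\le D/c_1$. The next lemma shows that a local margin that lags behind $t_r$ forces its machine to collect gradient weight.

**Lemma 3.** For $j\in J_p$, the deficit $\delta_j=t_r-\langle a_j,\theta_{r-1}\rangle$ satisfies $\delta_j\le2\,\mathbb E_rZ_{r,p}+c\,\ell$.

For the server, put $g(\theta)=\frac1N\sum_{j\in J_{\rm glob}}q_j(\theta)a_j$ and define

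$$\Delta_1(\theta)=H(\theta)+\langle b,\theta\rangle,\qquad\Delta_2(\theta)=H(w)+\langle g(\theta),w\rangle .$$

Both are nonnegative, because $\beta$ and $q$ have total mass at most one on each node.

**Lemma 4.** A server step from $\theta$ to $\theta^+$ in round $r$ satisfies, conditionally on the past,

$$\mathbb E\|\theta^+-u_r\|^2\le\|\theta-u_r\|^2+2\gamma\big[\langle b,\theta-u_r\rangle-\Delta_1(\theta)-t_r\Delta_2(\theta)\big]+c .$$

### A.2 Main proof of Theorem 1

Let $V_r=\|\theta_r-u_r\|^2$ and $z=\theta_{r-1}-u_r$. Since $V_{r-1}=\|z+\lambda w\|^2$,

$$\|z\|^2\le V_{r-1}-2\lambda\langle w,z\rangle .$$

Define the nonnegative quantities

$$X_r=\frac1P\sum_{j\in J_{\rm loc}}\mu^r_j(\langle a_j,w\rangle-1)+\gamma\sum_{s<S}\Delta_2(\theta_{r,s}),\qquad U_r=\gamma\sum_{s<S}\Delta_1(\theta_{r,s}).$$

Apply Lemma 1 to each machine, use convexity for the averaging step, and apply Lemma 4 $S$ times. Every server iterate is within $Z_r+\gamma S$ of $\theta_{r-1}$, so

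$$\langle b,\theta_{r,s}-u_r\rangle\le\langle b,z\rangle+Z_r+\gamma S.$$

Since $\gamma S=\lambda C$, we obtain

$$\mathbb E_rV_r\le V_{r-1}-2\lambda\langle w-Cb,z\rangle-2\,\mathbb E_r\big[(M-\gamma S)Z_r+t_rX_r+U_r\big]+c .$$

By (3), (4) and Lemma 3,

$$-\langle w-Cb,z\rangle=\sum_j\alpha_j\delta_j\le A\,(2P\,\mathbb E_rZ_r+c\,\ell).$$

The choice of $M$ now gives

$$\mathbb E_rV_r\le V_{r-1}-2\,\mathbb E_r[Z_r+t_rX_r+U_r]+c\,\ell .\tag{5}$$

Summing over $r$ and using $V_0\le c$ yields

$$\mathbb EV_R+2\sum_{r\le R}\mathbb E[Z_r+t_rX_r+U_r]\le c\,\ell R .\tag{6}$$

Since $\|u_R-\lambda Rw\|\le c$, the first claim follows.

Now let $D=\infty$. By (5), the sequence $V_r+c\ell(R-r)$, $0\le r\le R$, is a nonnegative supermartingale. Therefore

$$\Pr\Big(\max_{r\le R}V_r\ge R^{3/2}\Big)\le c\,\ell R^{-1/2}.$$

Borel–Cantelli along $R=2^k$ gives $V_r=o(r^2)$ almost surely. ∎

### A.3 Proof of Lemma 1

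For $\|\theta\|,\|u_r\|\le D$, Assumption 1 gives

$$\langle\nabla f_j(\theta),\theta-u_r\rangle\le f_j(\theta)-t_r\langle a_j,w\rangle+3 .\tag{7}$$

Also $\|\sum_j\hat q_j\nabla f_j\|^2\le\sum_j\hat q_j$. Put $x_j=f_j(\theta)-t_r+3+\eta/2+M$. One step (1) then increases $\|\theta-u_r\|^2$ by at most

$$2\eta\sum_j\hat q_j\big[x_j-M-t_r(\langle a_j,w\rangle-1)\big].$$

From $q_j\le e^{-f_j}$ and $x_+e^{-x}\le1/e$,

$$q_jx_j\le e^{-t_r+2+\eta/2+M}=\frac{\rho^{-r}}{4KY}.$$

A view has fewer than $Y$ indices, so $2\eta\sum_j\hat q_jx_j\le\eta/(2K\rho^r)$. Sum over at most $K_r\le2K\rho^r$ steps. ∎

### A.4 Proof of Lemma 2

Suppose all earlier iterates lie in the ball of radius $D$. Replacing $u_{r-1}$ by $u_r$ adds at most $\lambda\|w\|$ to the distance. By Lemma 1 and convexity, the local steps and the averaging add at most $\sqrt\eta$. The server adds at most $\gamma S$. This gives the displayed inequality.

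Starting from $\|\theta_0-u_0\|=\tau\|w\|$, it bounds all norms in round $r$ by $c_1r$. For $c_1r\le D$, induction over the steps keeps the iterates in the ball. ∎

### A.5 Proof of Lemma 3

Put $\Lambda=2/(\eta\pi)$. At an iterate $\theta$ of machine $p$, let $d=\lambda r-f_j(\theta)$. The view of $j$ has soft error at least $e^{-f_j}/(1+e^{-f_j})\ge\frac12\min(1,e^{-f_j})$. So the conditional expectation of $\eta\sum_{j'}\hat q_{j'}$ at this step is at least

$$\Lambda^{-1}\rho^{-r}\min(\rho^r,e^d).$$

We always have $e^d\ge\Lambda(d-\log\Lambda)$. Lemma 2 gives $d\le cr$, so also $\rho^r\ge\Lambda(d-\log\Lambda)$ for all $r\ge r_0$, where $r_0\le c\,\ell$. For such $r$, the conditional expectation is at least $(d-\log\Lambda)_+/K_r$.

Since $\|\theta-\theta_{r-1}\|\le Z_{r,p}$, we have $d\ge\delta_j-\tau-1-Z_{r,p}$. Summing over the $K_r$ steps gives

$$\mathbb E_rZ_{r,p}\ge\delta_j-\tau-1-\log\Lambda-\mathbb E_rZ_{r,p},$$

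which is the claim. For $r<r_0$, Lemma 2 directly gives $\delta_j\le cr\le c\,\ell$. ∎

### A.6 Proof of Lemma 4

By (7), the expected increase is at most

$$\frac{2\gamma}N\sum_{j\in J_{\rm glob}}q_jf_j-2\gamma t_r\langle g(\theta),w\rangle+6\gamma+\gamma^2 .$$

The sum $\sum_{j\in i}q_jf_j$ equals the entropy of the softmax output minus $\phi_i$. Since $\phi_i\ge H_i(\theta)-1$, it is at most $\log Y+1-H_i(\theta)$. Finally, $H(w)=-\langle b,w\rangle$ gives

$$-H(\theta)-t_r\langle g(\theta),w\rangle=\langle b,\theta-u_r\rangle-\Delta_1(\theta)-t_r\Delta_2(\theta).\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $\bar g=\mathrm{Avg}_R[g]$. Applying (6) on dyadic blocks of rounds, with $t_r\ge\lambda r$, gives

$$\sum_{r\le R}\mathbb EX_r\le c\,\ell\log(2R).\tag{8}$$

In particular, $\langle\bar g,w\rangle\le\mathrm{Avg}_R[\Delta_2]\le c\,\varepsilon_R$.

Add up all updates and replace each $\nabla f_j$ by $a_j$. This gives

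$$\mathbb E\theta_R=\frac1P\sum_{r\le R}\sum_{j\in J_{\rm loc}}\mathbb E\mu_j^r\,a_j+\lambda RC\,\bar g+\xi,$$

where $\|\xi\|\le(\sum_r\mathbb EZ_r+\gamma SR)/D\le c\,\ell$ by (6).

For $v\in\mathcal K$ and local $j$, we have $\langle a_j,v-w\rangle\ge-(\langle a_j,w\rangle-1)$. Take the inner product of the last display with $v-w$, divide by $\lambda R$, and use (8) and Theorem 1:

$$\langle w-C\bar g,\,v-w\rangle\ge-c\,\ell\Big(\frac{\|v-w\|}{\sqrt R}+\frac{\log(2R)}R\Big).\tag{9}$$

**Upper bound.** Since $\sum_{j\in i}q_j\le1$, we have $\langle\bar g,v\rangle\ge\mathrm{Avg}_R[\mathcal E]-\mathrm{Hinge}(v)$. Also

$$\langle w,v-w\rangle\le\tfrac12(\|v\|^2-\|w\|^2)\le\tfrac12(\|v\|^2-\|w_0\|^2).$$

Substituting these two bounds and $\langle\bar g,w\rangle\le c\,\varepsilon_R$ into (9) gives the last inequality of the theorem. The middle inequality follows from $\|\nabla f_j\|\le1$.

**Lower bound.** Take $v=w_0$ and let $x=\|w-w_0\|$. Since $\langle w,w-w_0\rangle\ge x^2$, (9) gives

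$$x^2\le C\|\bar g\|x+c\,\ell\Big(\frac x{\sqrt R}+\frac{\log(2R)}R\Big).$$

If $x\ge R^{-1/2}$, dividing by $x$ gives $x\le C\|\bar g\|+c\,\varepsilon_R$. Otherwise this bound is trivial. Finally, $\|\nabla\mathcal L+g\|\le1/D\le1/R$, so $\|\bar g\|\le\mathrm{Avg}_R[\|\nabla\mathcal L\|]+1/R$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Useful lemmas

The lemmas here are used for part (c) and assume its hypotheses. Write $w=w_\infty$, which equals $w_C$ by the threshold argument in C.2. Let $J^*$ be the set of tight indices. Define

$$F_p(\zeta)=\sum_{j\in J_p\cap J^*}\pi_{\omega(j)}e^{-\langle a_j,\zeta\rangle},\qquad F_0(\zeta)=\frac1N\sum_i\log\Big(1+\sum_{j\in i,\ j\in J^*}e^{-\langle a_j,\zeta\rangle}\Big),$$

where $\omega(j)$ is the view of $j$. For $p\ge1$ we have $\|\nabla F_p\|\le F_p$ and $0\preceq\nabla^2F_p\preceq F_pI$. Also $0\preceq\nabla^2F_0\preceq I$.

The gradient flow $\Phi_p^t$ of $F_p$ therefore exists for all $t\ge0$ and is nonexpansive. The map $\Psi=\mathrm{id}-\gamma\nabla F_0$ is firmly nonexpansive. Hence

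$$\mathcal R(x)=\Psi^S\Big(\frac1P\sum_p\Phi_p^{\eta K}(x-\lambda w)\Big)$$

is nonexpansive. It describes one round in the moving coordinates $z_r=\theta_r-\lambda rw$.

**Lemma 5.** Almost surely, $\sum_r\|z_r-\mathcal R(z_{r-1})\|<\infty$.

**Lemma 6.** Every orbit $x_{n+1}=\mathcal R(x_n)$ satisfies $x_{n+1}-x_n\to0$.

### C.2 Main proof of Theorem 3

**The threshold.** If $\nu=0$ were a multiplier, then $w_\infty=w_0$, contradicting $H(w_0)>0$. So $C_*>0$.

If $C\ge C_*$, take a multiplier attaining $C_*$ and set $\beta=\nu/C$. Then (3) and (4) hold at $w_\infty$, so $w_C=w_\infty$. Conversely, suppose $H(w_C)=0$. Then $w_C=w_\infty$, and (3) and (4) show that $C\beta$ is a multiplier. Hence $C\ge C_*$.

**Part (a).** We have just shown that $H(w_C)>0$ for $C<C_*$. The function $H$ is continuous and positively homogeneous, and $H\le\mathcal L\le H+\log Y$. Apply Theorem 1.

**Part (b).** With $\beta=\nu/C$ as above, $-\langle b,\theta\rangle\le(C_*/C)H(\theta)$. Hence $\Delta_1\ge(1-C_*/C)H$. By (6), $\mathrm{Avg}_R[\Delta_1]\le c\,\ell$, and the claim follows.

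**Part (c).** Compare $(z_r)_{r\ge r_1}$ with the orbit of $\mathcal R$ started at $z_{r_1}$. By nonexpansiveness, their distance is at most the tail beyond $r_1$ of the series in Lemma 5. Applying Lemma 6 and letting $r_1\to\infty$ gives $z_r-z_{r-1}\to0$.

With $q_j^r=\frac1S\sum_{s<S}q_j(\theta_{r,s})$, this says

$$\sum_{j\in J_{\rm loc}}\frac{\mu^r_j}{\lambda P}\,a_j+\frac1N\sum_{j\in J_{\rm glob}}Cq^r_j\,a_j\longrightarrow w_\infty .$$

Taking the inner product with $v_\star$ shows that the coefficients are bounded. By Theorem 1 and Lemma 2, every iterate of round $r$ is $\lambda rw+o(r)$. The coefficients outside $J^*$ therefore decay exponentially. So every limit point of $Cq^r$ is a multiplier, and uniqueness gives $Cq^r\to\nu$.

For $Y=2$, each node has a single index $j$. It is classified correctly when $q_j<1/2$ and wrongly when $q_j>1/2$. Since $\max_j\nu_j=C_*$, the threshold is $2C_*$. ∎

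### C.3 Proof of Lemma 5

Implicit constants in this proof may depend on the data. Let $\Gamma\in(0,1]$ be a lower bound on the slack of every non-tight constraint. Put $\epsilon=\lambda\Gamma/4$ and

$$\chi=\rho^{-\Gamma r}e^{2\epsilon r}=\rho^{-\Gamma r/2}.$$

Condition on the first $r-1$ rounds, on the event $\Omega_r=\{\|z_{r-1}\|\le\epsilon r\}$. By Lemma 2, every iterate of round $r$ is $\lambda rw+\zeta$ with $\|\zeta\|\le\epsilon r+O(1)$. For local $j$ this gives

$$\rho^rq_j=\mathbf 1_{j\in J^*}\,e^{-\langle a_j,\zeta\rangle}+O(\chi).$$

Let $h=\eta K/K_r$, so that $\eta=h\rho^r(1+O(\rho^{-r}))$. A local step has length $O(he^{\epsilon r})$ and conditional mean $-h\nabla F_p(\zeta)+O(h\chi)$. Because $F_p$ decreases along its flow,

$$\Phi_p^h(\zeta)=\zeta-h\nabla F_p(\zeta)+O\big(h^2F_p(\zeta)^2\big).$$

Since $he^{2\epsilon r}=O(\chi)$, the next value of $\zeta$ has conditional mean $\Phi_p^h(\zeta)+O(h\chi)$ and conditional variance $O(h\chi)$.

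Let $E_k$ be the mean squared distance between the $k$-th value of $\zeta$ and $\Phi_p^{kh}(z_{r-1}-\lambda w)$. Then $E_0=0$, and nonexpansiveness gives

$$E_{k+1}\le(1+h)E_k+O(h\chi).$$

As $K_rh=\eta K$, we get $E_{K_r}=O(\chi)$.

On the server, $\nabla\mathcal L(\lambda rw+\zeta)=\nabla F_0(\zeta)+O(\chi)$. Hence

$$\mathbb E\big[\mathbf 1_{\Omega_r}\|z_r-\mathcal R(z_{r-1})\|\big]=O(\rho^{-\Gamma r/4}).$$

This is summable. By Theorem 1, almost surely $\Omega_r$ holds for all large $r$. ∎

### C.4 Proof of Lemma 6

By Lemma 5 and nonexpansiveness, $x_n-z_n$ is bounded on almost every sample path. So $x_n=o(n)$ by Theorem 1. Let $d_n=x_{n+1}-x_n$. The norms $\|d_n\|$ decrease to some $d\ge0$.

We have $-\langle\nabla F_p,v_\star\rangle\ge F_p$ for $p\ge1$, and $-\langle\nabla F_0,v_\star\rangle\ge0$. Taking the inner product of $d_n+\lambda w$ with $v_\star$ therefore gives, for all $n$ and all $p\ge1$,

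$$\int_0^{\eta K}F_p\big(\Phi_p^t(x_n-\lambda w)\big)\,dt\le\bar F:=P\|v_\star\|\big(\|d_0\|+\lambda\|w\|\big).$$

Let $y_p(t)=\Phi_p^t(x_{n+1}-\lambda w)-\Phi_p^t(x_n-\lambda w)$. Then $\dot y_p=-Qy_p$, where $Q$ is the average of $\nabla^2F_p$ on the segment between the two flow lines. By convexity of $F_p$, we have $0\preceq Q\preceq k(t)I$, where $k(t)$ is the sum of the values of $F_p$ at the endpoints. Thus

$$\|\dot y_p\|^2\le k\,\langle y_p,Qy_p\rangle=-\frac k2\,\frac{d}{dt}\|y_p\|^2 .$$

Let $\bar y=\frac1P\sum_py_p(\eta K)$. Cauchy–Schwarz in $t$ and Jensen's inequality in $p$ give

$$\|\bar y-d_n\|^2\le\bar F\,\big(\|d_n\|^2-\|\bar y\|^2\big).$$

Firm nonexpansiveness of $\Psi$ and Cauchy–Schwarz give

$$\|d_{n+1}-\bar y\|^2\le S\,\big(\|\bar y\|^2-\|d_{n+1}\|^2\big).$$

Since $\|d_{n+1}\|\le\|\bar y\|\le\|d_n\|$, both right-hand sides tend to zero. So $d_{n+1}-d_n\to0$. For each fixed integer $m$,

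$$m\,d=\lim_{n\to\infty}\|x_{n+m}-x_n\|\le\|x_m-x_0\|.$$

The right side is $o(m)$, so $d=0$. ∎

## Appendix D: Proofs for nonlinear GNNs

### D.1 Proof of Corollary 4

Let $\mathcal S$ be the finite set of distinct inputs of all views. Put $D=(m/27)^{1/8}$ and $\sigma=1/(3D^2)$.

**Assumption 1.** The logits vanish at initialization, and $\|\nabla f_j\|\le1$ everywhere. Fix a class $y$ and an input $s\in\mathcal S$. Each neuron initially has $|\langle W_{y,k},s\rangle|\le\sigma\|s\|$ with probability at most $\sigma$. By Hoeffding's inequality, at most $2\sigma m$ neurons do so, except with probability $e^{-m\sigma^2}=e^{-3D^4}$. Take a union bound over $y$ and $s$.

If $\|\theta\|\le D$, at most $D^2/\sigma^2=\sigma m$ neurons have moved by more than $\sigma$. So at most $3\sigma m$ neurons per class change their activation on $s$. This gives

$$\|\nabla f_j(\theta)-a_j\|^2\le3\sigma=D^{-2}.$$

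Integrating along the segment from $0$ to $\theta$ gives $|f_j(\theta)-\langle a_j,\theta\rangle|\le1$.

**Separability.** The elements of $\mathcal S$ share a positive last coordinate, so no two are parallel. For such inputs, the matrix with entries

$$\langle s,s'\rangle\Pr_{W\sim\mathcal N(0,I)}\big(\langle W,s\rangle\ge0,\ \langle W,s'\rangle\ge0\big)$$

is positive definite (Du et al., 2019, Theorem 3.1, after normalizing the inputs). Call its least eigenvalue $\lambda_0$.

By the law of large numbers, the Gram matrix of the initial gradients of each logit tends to half this matrix. So its least eigenvalue is at least $\lambda_0/4$ with probability tending to one.

Each $s\in\mathcal S$ has a well-defined label. Interpolating the one-hot labels with the linearized logits gives a vector $v$ with $\langle a_j,v\rangle=1$ for all $j$ and $\|v\|^2\le B^2:=4|\mathcal S|/\lambda_0$. Thus Assumption 2 holds and $\mathrm{Hinge}(v)=0$. Apply Theorems 1 and 2 conditionally on the initialization. ∎

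### D.2 Proof of Proposition 5

The Clarke subdifferential $\partial f_j$ is homogeneous of degree $L-1$ and upper semicontinuous, with compact convex values. Each subgradient of $f_j$ used in round $r$ is therefore $(\lambda r)^{1-1/L}(g+o(1))$ for some $g\in\partial f_j(w)$.

Let $\tilde\mu_j^r\ge0$ be the total coefficient of these subgradients in $\theta_r-\theta_{r-1}$, and put

$$A_j^R=(\lambda R)^{-1/L}\sum_{r\le R}(\lambda r)^{1-1/L}\tilde\mu_j^r .$$

Summing the updates gives, for some $g_j^R\in\partial f_j(w)$,

$$w=\sum_jA_j^Rg_j^R+o\Big(1+\sum_jA_j^R\Big).$$

Taking the inner product with $v$ shows that $A^R$ is bounded.

In round $r$ we have $f_j=\lambda r(f_j(w)+o(1))$. If a local or global constraint were violated at $w$, the coefficients $\tilde\mu^r_j$ of its view would sum to at least a positive constant in every late round. Then $\sum_jA_j^R=\Omega(R^{2-2/L})$, a contradiction. So $w$ is feasible. If a constraint is slack, then $\tilde\mu_j^r$ decays exponentially and $A_j^R\to0$. Hence every limit point of $(A^R,g^R)$ certifies the KKT conditions.

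Finally, $\sum_{j\in J_{\rm glob}}\tilde\mu^r_j=\gamma\sum_{s<S}\mathcal E(\theta_{r,s})$. The weighted mean error is therefore of order

$$R^{-2+2/L}\sum_{j\in J_{\rm glob}}A^R_j.$$

The sum is bounded. If it tends to zero along a subsequence, a limit point along that subsequence certifies the KKT conditions without the global constraints. ∎
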